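# General step-length algorithms for unbounded and nonsmooth design criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general step-length algorithm moves the current design in a direction attaining a fixed fraction of the steepest slope, with prescribed steps $\alpha_n\to0$, $\sum\alpha_n=\infty$. We determine the criteria for which all such algorithms converge in value on all compact regions. The criteria considered are convex, lower semicontinuous and finite in the interior of a finite-dimensional domain. They also satisfy a one-sided continuity condition, which is automatic for information functions and for continuous criteria with values in $(-\infty,\infty]$. In this class, convergence is equivalent to the absence of one kind of kink, called a crease. For bounded criteria whose curvature grows at a controlled rate near the boundary, and steps of order $1/n$, we obtain error bounds whose order in $n$ is sharp up to a logarithm.

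*Key words and phrases.* Optimal design algorithms, singular designs, information functions, Frank–Wolfe method, prescribed step lengths.

## 1. Introduction

The simplest way to build an optimal design is to keep adding a little mass where the criterion improves fastest. When observations are taken one at a time, the mass added is the reciprocal of the sample size, and no line search is possible. The criterion then need not decrease, and the information matrices may approach singularity. There the usual criteria are either infinite or, when only some parameters are of interest, nondifferentiable and even discontinuous.

Wu (1978, question (5.2)) asked when prescribed steps lead to an optimal design. His answers require a globally Lipschitz gradient, upper bounds on the steps that depend on the unknown optimal value, or directions of a special kind. Wu and Wynn (1978) instead imposed further conditions on the criterion.

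This paper identifies the obstruction to convergence. Section 2 defines creases and shows that neither the regular criteria nor the standard singular criteria have any. Section 3 proves that a criterion without creases, under a mild Condition A, gives convergence for all steps satisfying (1.3) below. Section 4 proves that every crease causes failure on some region. Section 5 gives rates for bounded criteria with unbounded curvature. Convergence always refers to the criterion values. The iterates themselves can fail to converge even for smooth objectives (Bolte, Combettes and Pauwels, 2022).

Let $\mathcal X$ be a compact set spanning $R^k$. A design is a probability measure $\xi$ on $\mathcal X$, with information matrix $M(\xi)=\int xx^T\xi(dx)$. These matrices form a compact convex subset $\mathfrak M(\mathcal X)$ of the cone $\mathrm{NND}(k)$ of nonnegative definite matrices. Our proofs use only convexity, so we work in a wider setting.

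Throughout, *$\Omega$ is a closed convex subset of $R^q$ with nonempty interior $\Omega^\circ$, and $\Phi:\Omega\to(-\infty,\infty]$ is convex, lower semicontinuous and finite on $\Omega^\circ$.* A *region* is a compact convex set $\mathfrak M\subset\Omega$ that meets $\Omega^\circ$, and $\Phi^*=\min_{\mathfrak M}\Phi$. In the design problem $\Omega=\mathrm{NND}(k)$ and $\langle M,N\rangle=\operatorname{tr}MN$. If $\Phi(M)<\infty$, the set of subgradients at $M$ is
$$\partial\Phi(M)=\{g:\ \Phi(N)\ge\Phi(M)+\langle g,N-M\rangle\text{ for all }N\in\Omega\}.$$
It is empty if $\Phi(M)=\infty$.

**Algorithm.** Fix $0<r\le1$ and $M_0\in\mathfrak M$. At step $n$ take any $g_n\in\partial\Phi(M_n)$ and any $V_n\in\mathfrak M$ with
$$\langle g_n,M_n-V_n\rangle\ge rG_n,\qquad G_n=\max_{N\in\mathfrak M}\langle g_n,M_n-N\rangle. \tag{1.1}$$
Then put
$$M_{n+1}=(1-\alpha_n)M_n+\alpha_nV_n, \tag{1.2}$$
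where
$$0<\alpha_n<1,\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty. \tag{1.3}$$

An infinite sequence obtained in this way is a *run*. If $M_0\in\Omega^\circ$, all the $M_n$ lie in $\Omega^\circ$, so the subgradients exist. Write $\Delta_n=\Phi(M_n)-\Phi^*$. The subgradient inequality gives $G_n\ge\Delta_n$.

With $M_n=M(\xi_n)$ and $V_n=M(\eta_n)$, this is Wu's scheme (5.1) with his fractions $r_n$ bounded below, and $G_n$ is his $\bar d(\xi_n)-d^\#(\xi_n)$. The algorithm of Wynn (1970) has $r=1$, one-point designs $\eta_n$ and $\alpha_n=1/(n+n_0)$. In optimization the scheme is the Frank–Wolfe method with open-loop steps (Dunn and Harshbarger, 1978).

## 2. A class of optimality criteria

The first condition says that a short move toward another feasible point cannot raise the criterion by much.

**Condition A.** For every region $\mathfrak M$, every $c<\infty$ and every $\varepsilon>0$, there is $\lambda\in(0,1)$ such that
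$$\Phi((1-t)M+tN)\le\Phi(M)+\varepsilon$$
whenever $M,N\in\mathfrak M$, $\Phi(M)\le c$ and $0\le t\le\lambda$.

By convexity, this holds if $\Phi$ is bounded on compact subsets of $\Omega$. By compactness of the level sets in $\mathfrak M$, it holds if $\Phi$ is continuous as a map into $(-\infty,\infty]$. It is preserved by finite sums, because each summand is bounded below on $\mathfrak M$.

An *information function* is a nonnegative, nonconstant, concave, positively homogeneous and upper semicontinuous real function $\phi$ on $\mathrm{NND}(k)$ (Pukelsheim, 1993). It is bounded on compact sets, so $\Phi=-\phi$ always satisfies Condition A.

**Definition 1.** A point $M\in\Omega$ with $\Phi(M)>\inf_\Omega\Phi$ is a *crease* of $\Phi$ if there are a vector $U$ and subgradients $g,g'\in\partial\Phi(M)$ such that
$$M+U\in\Omega,\qquad M-U\in\Omega,\qquad \langle g,U\rangle<0<\langle g',U\rangle .$$

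Both $U$ and $-U$ must be feasible. At a singular matrix, the definition therefore ignores all perturbations that enlarge the range.

Call $\Phi$ *regular* if it is differentiable on $\Omega^\circ$ and infinite on the boundary of $\Omega$. The standard singular criteria are built as follows. Let $K$ be a $k\times s$ matrix of rank $s$. The information matrix $C_K(M)$ for $K^T\theta$ is the largest nonnegative definite $C$ with $KCK^T\preceq M$. It equals $(K^TM^{-1}K)^{-1}$ when $M$ is nonsingular. For $-\infty<p\le1$ put
$$\phi_{p,K}(M)=\big(s^{-1}\operatorname{tr}C_K(M)^p\big)^{1/p}.$$
This is read as $(\det C_K(M))^{1/s}$ for $p=0$, and as $0$ when $p\le0$ and $C_K(M)$ is singular. These are information functions (Pukelsheim, 1993, Chapters 3, 5 and 6). They include the $D$-, $A$-, $D_s$-, $L$- and $c$-criteria.

**Proposition 1.** *The following criteria satisfy Condition A and have no crease:*

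(a) *every regular criterion;*

(b) *every finite sum of terms $\psi(\phi_{p,K})$, where $\psi:[0,\infty)\to(-\infty,\infty]$ is convex, decreasing and continuous, and is finite and differentiable on $(0,\infty)$. The choices of $\psi,p,K$ may differ between terms.*

**Proof.** (a) Lower semicontinuity makes $\Phi$ continuous into $(-\infty,\infty]$. There is one subgradient at each interior point and none at a boundary point.

(b) For an information function, $\phi((1-t)M+tN)\ge(1-t)\phi(M)$. As $t\to0$, we have $\psi((1-t)v)\to\psi(v)$ uniformly on the compact set $\{0\le v\le\max_{\mathfrak M}\phi:\ \psi(v)\le c\}$. This gives Condition A.

Suppose that $M\pm U\succeq0$ and $\Phi(M)<\infty$. For $|t|<1$ the matrix $M+tU$ lies between $(1-|t|)M$ and $(1+|t|)M$, so it has the same range as $M$. Let the columns of $J$ be an orthonormal basis of $\{z:Kz\in\operatorname{range}M\}$. The definition of $C_K$ gives
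$$C_K(M+tU)=J\big(J^TK^T(M+tU)^+KJ\big)^{-1}J^T,$$
where $+$ denotes the Moore–Penrose inverse, and the right side is zero if $J$ is empty. This matrix is smooth in $t$ and has constant range. Hence $\phi_{p,K}(M+tU)$ is either identically zero or positive and smooth. So $t\mapsto\Phi(M+tU)$ is differentiable at $0$, and $\langle g,U\rangle$ equals its derivative for every $g\in\partial\Phi(M)$. □

## 3. Convergence proofs

Steps satisfying (1.3) were treated for $D$-optimality by Tsay (1976). For regular criteria with some additional smoothness, Wu and Wynn (1978) proved a dichotomy between convergence to $\Phi^*$ and divergence to infinity. They excluded divergence under further conditions, met by most trace and determinant criteria. Singular problems were studied for particular criteria or step rules by Pázman (1974), Tsay (1977) and Atwood (1980).

Later work on unbounded gradients mostly changes the algorithm. Krishnan, Lacoste-Julien and Sontag (2015) shrink the feasible set. For self-concordant objectives and their generalizations, Zhao and Freund (2023) use adaptive steps, and Carderera, Besançon and Pokutta (2021) reject steps that raise the objective. The next theorem needs no such change.

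**Theorem 1.** *If $\Phi$ satisfies Condition A and has no crease, then $\Phi(M_n)\to\Phi^*$ for every run on every region.*

We pass to limit paths, a device familiar from stochastic approximation (Benaïm, Hofbauer and Sorin, 2005). Stolyar (2005) used it for a scheduling algorithm of this type, allowing separable utilities that are infinite on the boundary. The additional observation here is that a limit path can move only to larger faces of $\mathfrak M$. It therefore spends an interval of time inside one face, and during that interval almost all the selected points are close to that face. The first lemma shows that such selections force the subgradients to be bounded.

**Lemma 1.** *Suppose that along a subsequence of a run $M_n\to M$ and $V_n\to V$, and that $M-\varepsilon(V-M)\in\Omega$ for some $\varepsilon>0$. Then, along this subsequence, $g_n$ is bounded and $\Phi(M_n)\to\Phi(M)<\infty$. Each limit point $g$ of these $g_n$ satisfies*
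$$g\in\partial\Phi(M),\qquad \langle g,V-M\rangle\le-r(\Phi(M)-\Phi^*).$$

**Proof.** If $g_n$ is unbounded, pass to a further subsequence with $|g_n|\to\infty$ and $g_n/|g_n|\to h$. For $N\in\Omega^\circ$,
$$\langle g_n,N-M_n\rangle\le\Phi(N)-\Phi^*<\infty.$$
Thus $\langle h,N-M\rangle\le0$ on $\Omega^\circ$, and hence on $\Omega$. Taking $N=V$ and $N=M-\varepsilon(V-M)$ gives $\langle h,V-M\rangle=0$. Fix $P\in\mathfrak M\cap\Omega^\circ$. Since $h\ne0$ and $P$ is interior, $\langle h,M-P\rangle>0$. But (1.1) gives $\langle h,M-V\rangle\ge r\langle h,M-P\rangle$, a contradiction.

Along any further subsequence with $g_n\to g$, we have
$$\Phi(N)\ge\limsup\Phi(M_n)+\langle g,N-M\rangle\qquad(N\in\Omega).$$
The choice $N=P$ shows that the upper limit is finite. The choice $N=M$, together with lower semicontinuity, shows that $\Phi(M_n)\to\Phi(M)$. So $g\in\partial\Phi(M)$. The last assertion is the limit of $\langle g_n,M_n-V_n\rangle\ge r\Delta_n$. □

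Put $t_n=-\sum_{i<n}\log(1-\alpha_i)$, so that $t_n\to\infty$ and $t_{n+1}-t_n\to0$. Let $n(t)$ be the index with $t_{n(t)}\le t<t_{n(t)+1}$, and write $\Delta(t)=\Delta_{n(t)}$.

**Lemma 2.** *Let $\Phi$ satisfy the assumptions of Theorem 1. Suppose that $m_j\to\infty$, $b>0$, $\delta_0>0$ and*
$$\liminf_j\Delta(t_{m_j}+t)\ge b\qquad(0<t\le\delta_0). \tag{3.1}$$
*Then there are $\delta\in(0,\delta_0]$ and a finite, strictly decreasing function $u$ on $(0,\delta)$ such that, along a subsequence, $\Delta(t_{m_j}+t)\to u(t)$ for almost every $t\in(0,\delta)$.*

**Proof.** (i) *The limit path.* Let $X$ solve $X'(t)=V_{n(t)}-X(t)$ with $X(0)=M_0$. Then $X(t)\in\mathfrak M$, $X(t_n)=M_n$, and $|X(t)-M_{n(t)}|\to0$ as $t\to\infty$. Put
$$X_j(t)=X(t_{m_j}+t),\qquad W_j(t)=V_{n(t_{m_j}+t)}.$$
The $X_j$ have a common Lipschitz constant. Along a subsequence they converge uniformly on $[0,\delta_0]$ to a Lipschitz path $Y$, and $W_j=X_j'+X_j$ converges weakly in $L^2$ to $W=Y'+Y$. For $s<t$,
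$$X_j(t)=e^{s-t}X_j(s)+\int_s^te^{v-t}W_j(v)\,dv.$$
In the limit,
$$Y(t)=e^{s-t}Y(s)+(1-e^{s-t})N_{s,t}\qquad\text{for some }N_{s,t}\in\mathfrak M. \tag{3.2}$$

(ii) *The path stays in one face.* Let $F(t)$ be the face of $\mathfrak M$ that has $Y(t)$ in its relative interior (Rockafellar, 1970, Section 18). By (3.2), $Y(s)$ and $N_{s,t}$ belong to $F(t)$, so $F(s)\subset F(t)$. Nested faces of the same dimension coincide. Hence $F(t)$ equals a fixed face $F$ on some interval $(0,\delta]$.

(iii) *The selected points approach this face.* Let $\pi_j$ be the distribution of $W_j(v)$ when $v$ has density proportional to $e^v$ on $(0,\delta)$. Any weak limit $\pi$ of the $\pi_j$ has mean $N_{0,\delta}\in F$. The mean of $\pi$ lies in the relative interior of the convex hull of its support. Since $F$ is a face, that support lies in $F$. Thus $\operatorname{dist}(W_j(t),F)\to0$ in measure, and almost everywhere along a further subsequence.

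Let $\Lambda(t)$ be the compact set of limit points of $W_j(t)$ along this subsequence. By Mazur's lemma, suitable convex combinations of its tails converge to $W$ almost everywhere. Therefore, for almost every $t\in(0,\delta)$,
$$\Lambda(t)\subset F,\qquad Y'(t)+Y(t)\in\operatorname{conv}\Lambda(t). \tag{3.3}$$

(iv) *The path moves downhill.* Define $u(t)=\Phi(Y(t))-\Phi^*$. Fix $t$ satisfying (3.3), and put $M=Y(t)$. Since $M$ is relatively interior to $F$, Lemma 1 applies along every subsequence on which $W_j(t)$ converges. Consequently
$$\Delta(t_{m_j}+t)\to u(t),\qquad b\le u(t)<\infty,$$
and each $V\in\Lambda(t)$ has a subgradient $g_V\in\partial\Phi(M)$ with $\langle g_V,V-M\rangle<0$.

Restrict the $g_V$ to the linear space parallel to $F$. The restrictions are nonzero. Since $\Phi(M)>\Phi^*$ and $M$ is not a crease, no two of them take opposite signs at any vector. They are therefore positive multiples of one another. Any one of the $g_V$, say $g$, satisfies $\langle g,V-M\rangle<0$ for all $V\in\Lambda(t)$. By (3.3),
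$$\langle g,Y'(t)\rangle<0. \tag{3.4}$$

(v) *Integration.* By Condition A, the points of the relative interior of $F$ at which $\Phi$ is finite form a relatively open set. On this set the convex function $\Phi$ is locally Lipschitz. So $I=\{t\in(0,\delta):u(t)<\infty\}$ is open, and $u$ is locally Lipschitz on it. By (iv), $I$ has full measure.

For $t$ and $g$ as in (3.4), the function $s\mapsto u(s)-\langle g,Y(s)\rangle$ has a minimum at $s=t$. Hence $u'(t)=\langle g,Y'(t)\rangle<0$ almost everywhere, and $u$ is strictly decreasing on each component of $I$. If a component had a right endpoint below $\delta$, lower semicontinuity would put that endpoint in $I$, which is impossible. So $I$ has one component, and $I=(0,\delta)$. □

**Proof of Theorem 1.** For $n\ge m$ we can write $M_n=(1-\theta)M_m+\theta N$, with $N\in\mathfrak M$ and $\theta\le t_n-t_m$. Condition A therefore provides, for all $c<\infty$ and $\varepsilon>0$, a number $\lambda>0$ such that
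$$\Delta_m\le c\quad\Longrightarrow\quad\Delta(t_m+t)\le\Delta_m+\varepsilon\quad(0\le t\le\lambda). \tag{3.5}$$
Suppose that $\Delta_n\not\to0$. We find $0<b<\infty$ and indices $m_j$ satisfying (3.1) and
$$\limsup_j\Delta_{m_j}\le b. \tag{3.6}$$

*Case 1: $\liminf\Delta_n>0$.* Lemma 2 applies to any sequence $m_j\to\infty$, and shows that $\liminf\Delta_n$ is finite. Take $b=\liminf\Delta_n$ and choose $m_j$ with $\Delta_{m_j}\to b$.

*Case 2: $\liminf\Delta_n=0$.* Choose $b>0$ and $p_j\to\infty$ with $\Delta_{p_j}>2b$. Let $m_j$ be the last index before $p_j$ with $\Delta_{m_j}\le b$. Then $m_j\to\infty$. By (3.5), $t_{p_j}-t_{m_j}$ exceeds a fixed $\delta_0>0$. All errors strictly between these two indices exceed $b$, so (3.1) holds.

In either case Lemma 2 gives a strictly decreasing $u$, and $u\ge b$ almost everywhere. But (3.5) and (3.6) give $u(0+)\le b$, a contradiction. □

**Corollary 1.** *For each criterion in Proposition 1, every run satisfies $\Phi(M_n)\to\Phi^*$. If $\Phi$ is regular, $\nabla\Phi$ is locally Lipschitz on $\Omega^\circ$, and $\alpha_n=\ell/(n+n_0)$ with $n_0>\ell>1/r$, then $\Delta_n=O(1/n)$.*

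**Proof.** Only the rate remains to be proved. By Theorem 1 the iterates eventually stay in $\{M\in\mathfrak M:\Phi(M)\le\Phi^*+1\}$. This is a compact convex subset of $\Omega^\circ$, so the gradient is Lipschitz on it. For large $n$ we thus have $\Delta_{n+1}\le(1-r\alpha_n)\Delta_n+C\alpha_n^2$. Induction gives $\Delta_n\le C'/(n+n_0)$ for a sufficiently large $C'\ge C\ell^2/(r\ell-1)$. □

**Remarks.** 1. For regular criteria and fixed $r$, the divergent alternative of Wu and Wynn never occurs, and the bounds (5.4) in Wu's Theorem 4 can be deleted.

2. Theorem 1 also covers runs through singular designs, with arbitrary subgradients. For $c$-optimality with $c\in\operatorname{range}M_0$, one may maximize $(x^TM_n^-c)^2$ using any generalized inverse at each step.

3. Neither limit condition in (1.3) can be dropped. On $\mathcal X=\{(1,0)^T,(0,1)^T\}$ with one-point steps, convergence for the $D$-criterion forces $\alpha_n\to0$. Convergence for $c=(1,0)^T$ from a nonsingular start forces $\prod(1-\alpha_n)=0$.

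## 4. Necessity of the condition

Examples in which the Frank–Wolfe method fails for a particular nonsmooth function are known; see Nesterov (2018). The next theorem shows that every crease produces one. This includes a crease on the boundary of $\Omega$, where $\Phi$ may be smooth at every iterate.

**Theorem 2.** *Suppose that $\Phi$ has a crease. Then there are a triangular region $\mathfrak M$ and a point $M_0\in\mathfrak M\cap\Omega^\circ$ with the following property. For $r=1$ and $\alpha_n=1/(n+2)$, the points $V_n$ are uniquely determined, whatever subgradients are used, and $\inf_n\Delta_n>0$.*

**Proof.** Translate so that the crease is at $0$ and $\Phi(0)=0$. There are $U$ and $g_+,g_-\in\partial\Phi(0)$ with $\pm U\in\Omega$ and $\langle g_\pm,\pm U\rangle>0$. Since $0$ is not a minimizer, convexity gives $P\in\Omega^\circ$ with $\Phi(P)<0$. Replacing $P$ by a small positive multiple, we may also assume that
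$$\langle g_\pm,A_\pm\rangle>0,\qquad\text{where }A_\pm=P\pm U.$$
Let $\mathfrak M=\operatorname{conv}\{U,-U,P\}$ and $M_0=A_+/2$.

For $0<s\le1/2$ the point $sA_+$ lies in $\mathfrak M\cap\Omega^\circ$, and $\Phi(sA_+)\ge s\langle g_+,A_+\rangle>0$. Let $g\in\partial\Phi(sA_+)$. Apply the subgradient inequality at the points $0$ and $sP$, using $\Phi(sP)\le s\Phi(P)$. This gives
$$\langle g,P+U\rangle>0,\qquad \langle g,U\rangle\ge|\Phi(P)|. \tag{4.1}$$
Thus $-U$ is the unique minimizer of $\langle g,\cdot\rangle$ on $\mathfrak M$. By symmetry, $U$ is selected at $sA_-$. Induction in (1.2) now yields
$$M_n=\frac{P+(-1)^nU}{2(n+1)}.$$
Hence $\Phi(M_n)>0$ for all $n$, whereas $\Phi^*\le\Phi(P)<0$. □

Theorems 1 and 2 together give the characterization: *a criterion satisfying Condition A has $\Phi(M_n)\to\Phi^*$ for all runs on all regions if and only if it has no crease.* For designs it takes the following form.

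**Corollary 2.** *For an information function $\phi$ and $\Phi=-\phi$, the following are equivalent.*

(a) *For every compact $\mathcal X$ spanning $R^k$ and every $r\in(0,1]$, all runs on $\mathfrak M(\mathcal X)$ converge in value to the optimum.*

(b) *At each $M\in\mathrm{NND}(k)$, all supergradients of $\phi$ define the same quadratic form on the range of $M$.*

**Proof.** The matrices $U$ with $M\pm U\succeq0$ span the symmetric matrices whose range lies in that of $M$. A supergradient $N$ satisfies $N\succeq0$ because $\phi\ge0$, and $\operatorname{tr}NM=\phi(M)$ by homogeneity. If $\phi(M)=0$, every such $N$ vanishes on the range of $M$. If $\phi(M)>0$, the restrictions are nonzero, and they are positively proportional only when equal. Since $\inf_\Omega\Phi=-\infty$, statement (b) says exactly that $\Phi$ has no crease. So (b) implies (a) by Theorem 1.

Suppose there is a crease. By spectral decomposition, each vertex of the triangle in Theorem 2 is the information matrix of a design with at most $k$ points. The triangle therefore lies in $\mathfrak M(\mathcal X)$ for a finite spanning set $\mathcal X$. It suffices to show that the same sequence is a run on this larger region for some $r>0$.

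Use the translated coordinates of that proof. Let $\Phi\le C$ on balls of radius $\rho$ about $A_\pm/2$. By convexity, $\Phi\le2sC$ on the balls of radius $2s\rho$ about $sA_\pm$. Since $\Phi(sA_\pm)>0$, it follows that $|g_n|\le C/\rho$. Thus $G_n$ is bounded, while (4.1) gives $\langle g_n,M_n-V_n\rangle\ge|\Phi(P)|$. □

The last step may use $r<1$ and designs $\eta_n$ with several points. We have not proved that every crease defeats the exact one-point rule on some $\mathcal X$.

**Example 1.** For $E$-optimality the exact one-point rule does fail. Let $\mathcal X$ consist of $(1,0)^T$, $(0,1)^T$ and $(0.9,\pm0.9)^T$. Take $M_0=\operatorname{diag}(3/4,1/4)$ and $\alpha_n=1/(n+2)$. The algorithm alternates between the first two points, so the smallest eigenvalue tends to $1/2$. The value $0.81$ is attainable.

**Example 2.** Wu allows fractions $r_n$ subject only to $\alpha_n/r_n\to0$ and $\sum\alpha_nr_n=\infty$. Theorem 1 does not extend that far, even for a regular criterion.

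Take $\Phi(M)=\operatorname{tr}\exp(M^{-3})$ and $\mathcal X=\{0,(1,0)^T,(0,1)^T\}$, and identify diagonal matrices with pairs. Starting from a large index, put $\alpha_n=n^{-1/2}$ and $s_n=n^{-1/4}$. Let $M_n=s_n(1,1+\alpha_n/2)$ for even $n$, with the coordinates interchanged for odd $n$. Define $V_n$ by (1.2). For even $n$,
$$V_n-M_n=s_n\big[(\tfrac12,-\tfrac12)+o(1)\big],$$
so $V_n\in\mathfrak M(\mathcal X)$. Since $\alpha_ns_n^{-3}\to\infty$, we have $-g_n/|g_n|\to(1,0)$ along even $n$. Odd $n$ are symmetric. The fraction attained is therefore $r_n\sim s_n/2$. Both of Wu's conditions hold, yet $\Phi(M_n)\to\infty$.

**Example 3.** Wu's Example 2 avoids bounds on the steps, for special regions, by dividing the slope toward $xx^T$ by $|xx^T-M_n|$. On other regions this normalization can destroy convergence under (1.3).

Take $\Phi=-\operatorname{tr}M$ on the diagonal matrices with vertices $(0,0)$, $(1,0)$ and $(0,1.1)$, and start at $(0.5,0.05)$. On the segment from the start to $(1,0)$, the normalized slope toward $(1,0)$ exceeds $0.89$, and the other two are below $0.53$. Hence $\operatorname{tr}M_n\to1<1.1$. The unnormalized rule converges by Theorem 1.

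## 5. Rates of convergence

The classical error bounds assume that the second derivative of $\Phi$ is bounded along all segments of the region (Jaggi, 2013; Braun et al., 2022). We allow it to blow up at the ends of each segment.

In this section $\Omega$ is compact, $\Phi$ is twice continuously differentiable on $\Omega^\circ$, and $\sup_\Omega\Phi-\inf_\Omega\Phi\le B<\infty$. We also assume that there are $\kappa\ge1$ and $1\le\gamma\le2$ with the following property. Whenever the open segment between $M,N\in\Omega$ lies in $\Omega^\circ$, the function $f(t)=\Phi((1-t)M+tN)$ satisfies
$$f''(t)\le\kappa\,\frac{B+|f'(t)|}{(t(1-t))^{\gamma}}\qquad(0<t<1). \tag{5.1}$$
For $\gamma=2$ it is enough that $f''(1/2)$ be bounded uniformly over segments. To see this, apply that bound to the longest subsegment centered at $t$.

For $M\in\Omega^\circ$ let
$$S(M)=\{U:\ M+U\in\Omega,\ M-U\in\Omega\}.$$
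This symmetric convex body goes back to Macbeath (1952). Let $\|\cdot\|_M$ be the norm whose unit ball is $S(M)$. The following lemma is a quantitative form of the statement that a path moves only to larger faces. It plays the role that the growth of a determinant plays in sequential least squares (Lai and Wei, 1982).

**Lemma 3.** *If $M\in\Omega^\circ$, $V\in\Omega$, $0<\alpha<1/2$ and $M'=(1-\alpha)M+\alpha V$, then*
$$\operatorname{vol}S(M')\ge(1-2\alpha)^q\,\big(1+\alpha\|V-M\|_M\big)\operatorname{vol}S(M).$$

**Proof.** We may assume that $Z=V-M\ne0$. Since $M'=(1-2\alpha)M+2\alpha\,\frac{M+V}2$,
$$S(M')\supset(1-2\alpha)S(M)+[-\alpha Z,\alpha Z].$$
Every chord of $(1-2\alpha)S(M)$ parallel to $Z$ has length at most $2|Z|/\|Z\|_M$. Adding the segment lengthens it by $2\alpha|Z|$, hence by a factor of at least $1+\alpha\|Z\|_M$. Integrate over these chords. □

**Theorem 3.** *Under the assumptions of this section, let $M_0\in\mathfrak M\cap\Omega^\circ$ and $\alpha_n=\ell/(n+n_0)$, where $\ell\ge1/r$ and $n_0\ge4\ell$. Put $H=\log(\operatorname{vol}\Omega/\operatorname{vol}S(M_0))$. Then every run satisfies, with $T=n+n_0$,*
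$$\Phi(M_n)-\Phi^*\le B\left[\frac{n_0}{T}+500\,\ell\,\kappa^{1/\gamma}\,\frac{H+q\ell\log T}{T^{1/\gamma}}\right].$$

**Proof.** (i) *One step.* Fix an index $i$, and put
$$Z=V_i-M_i,\qquad \mu_i=\|Z\|_{M_i},\qquad m=\max(1,\mu_i),\qquad h(s)=\Phi(M_i+sZ).$$
Apply (5.1) to the segment from $M_i-Z/m$ to $V_i$. Its parameter is $t=(1+ms)/(1+m)$. For $0\le s\le1/4$ we have $t(1-t)\ge3/(16m)$, and therefore
$$h''(s)\le29\,\kappa m^\gamma\,(B+|h'(s)|).$$
On the same interval, convexity gives $h'(s)\le B/(1-s)\le4B/3$. Also $h'(0)\le-r\Delta_i$ and $r\Delta_i\le B$.

Once the increasing function $h'$ has reached $-r\Delta_i$, its absolute value is at most $4B/3$. Since $\alpha_i\le1/4$, we obtain
$$h'(\alpha_i)\le-r\Delta_i+\tfrac73B\,w_i,\qquad w_i=\min(1,\,29\kappa m^\gamma\alpha_i).$$
Now $\Delta_{i+1}-\Delta_i\le\alpha_ih'(\alpha_i)$ and $r\ell\ge1$, so
$$(i+n_0)\Delta_{i+1}\le(i+n_0-1)\Delta_i+\tfrac73B\ell\,w_i. \tag{5.2}$$

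(ii) *The sum of the errors.* For $x\ge0$ we have $\min(1,x)\le\min(1,x^{1/\gamma})$ and $\min(1,x)\le\frac32\log(1+x)$. Hence, for $i<n$,
$$w_i\le(29\kappa)^{1/\gamma}\alpha_i^{1/\gamma-1}\min(1,\alpha_im)\le29\,\kappa^{1/\gamma}T^{1-1/\gamma}\big[\alpha_i+\tfrac32\log(1+\alpha_i\mu_i)\big].$$
By Lemma 3 and $\operatorname{vol}S(M_n)\le\operatorname{vol}\Omega$,
$$\sum_{i<n}\log(1+\alpha_i\mu_i)\le H-q\sum_{i<n}\log(1-2\alpha_i)\le H+3q\sum_{i<n}\alpha_i.$$
Since $\sum_{i<n}\alpha_i\le\ell\log T$, it follows that
$$\sum_{i<n}w_i\le160\,\kappa^{1/\gamma}T^{1-1/\gamma}(H+q\ell\log T).$$
Sum (5.2) over $i<n$ and divide by $T-1$. The result follows from $\Delta_0\le B$, $(n_0-1)/(T-1)\le n_0/T$ and $T-1\ge3T/4$. □

**Theorem 4.** *For each $1\le\gamma\le2$ there is a problem in the plane that satisfies the assumptions of Theorem 3 with $B=7$, $\kappa=8$, $r=\ell=1$ and $n_0=4$, and that has a run with*
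$$\Phi(M_n)-\Phi^*\ge\tfrac1{12}(n+3)^{-1/\gamma}\qquad\text{for all }n.$$

**Proof.** Take
$$\Omega=\mathfrak M=\{(y,z):|y|\le z\le1\},\qquad \Phi=z+4\rho,\qquad \rho=(y^2+z^{2\gamma})^{1/2}.$$
Then $\Phi$ is convex, $0\le\Phi\le7$ and $\Phi^*=0$.

(i) *The curvature.* Along a segment with increment $(a,b)$, differentiation gives $\rho''\le z^{-\gamma}(a^2+6b^2)$. Let $\sigma\le2$ be the sum of the $z$-coordinates of its ends. Then $|a|,|b|\le\sigma$ and $z\ge\sigma t(1-t)$. Hence $f''(t)\le56\,(t(1-t))^{-\gamma}$, which implies (5.1).

(ii) *The run.* Start at $(1/6,1/3)$ and always take $V_n$ to be a vertex. The partial derivatives are
$$\Phi_y=4y/\rho,\qquad \Phi_z=1+4\gamma z^{2\gamma-1}/\rho>0.$$
So $V_n$ is either $(0,0)$ or $(-\operatorname{sgn}y_n,1)$. Since $(n+3)M_n=3M_0+\sum_{i<n}V_i$, we have $(n+3)|y_n|=1/2$ for all $n$. Moreover $Z_n=(n+3)z_n$ is nondecreasing, and $Z_0=1$.

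The second vertex is selected whenever $|\Phi_y|>\Phi_z$. Since $\rho\le|y|+z^\gamma$ and $z^{2\gamma-1}\le z^\gamma$, this holds if $z^\gamma<|y|/3$. Thus $Z_{n+1}=Z_n+1$ whenever
$$Z_n<b_n:=6^{-1/\gamma}(n+3)^{1-1/\gamma}.$$
As $b_0\le1$ and $b_{n+1}-b_n\le1$, induction gives $Z_n\ge\max(1,b_n-1)\ge b_n/2$. Finally $\Phi(M_n)\ge z_n=Z_n/(n+3)$. □

**Example 4.** Let $\Omega$ be the probability simplex of dimension $q$, and $\Phi(x)=\sum x_i\log x_i$. Along the segment from $x$ to $y$,
$$f''(t)\le\sum_i\frac{x_i^2+y_i^2}{(1-t)x_i+ty_i}\le\frac1{t(1-t)}.$$
So (5.1) holds with $\gamma=\kappa=1$ and $B=1+\log(q+1)$. The same bound holds for negative conditional entropy, a convex function obtained from $\Phi$ by subtracting another convex function.

The unmodified Frank–Wolfe method, with the steps of Theorem 3 and a strictly positive start, therefore maximizes either entropy over any region with error $O(n^{-1}\log n)$. The optimum may lie on the boundary of the simplex.

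**Example 5.** Let $\Omega=\{M\succeq0:\operatorname{tr}M\le R\}$ and $D=K^TM^{-1}K$. Take $\Phi=-\phi$, where $\phi$ is $1/\operatorname{tr}D$ or $(\det D)^{-1/s}$, and put $B=\max_\Omega\phi$. These choices cover $L$-, $c$- and $D_s$-optimality.

Fix $X=(1-t)M+tN$ with $t\le1/2$, and let dots denote derivatives at $X$ in the direction $N$. From $N\preceq X/t$ we get $\ddot D\preceq-(2/t)\dot D$. Both choices of $\phi$ are convex decreasing functions of $D$, so $-\ddot\phi\le(2/t)\dot\phi$. Homogeneity gives
$$f''=-\ddot\phi/(1-t)^2,\qquad \dot\phi=\phi(X)-(1-t)f'\le B+|f'|.$$
Together with the symmetric argument for $t\ge1/2$, this proves (5.1) with $\gamma=1$ and $\kappa=4$. Theorem 3 then gives error $O(n^{-1}\log n)$ from any nonsingular start, on any compact design region, whether or not the optimal design is singular.
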